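# THE SPEED OF THE N-WEISZFELD ALGORITHM DEPENDS ON THE DIMENSION AND ON THE COORDINATE AXES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's N-Weiszfeld algorithm minimizes a sum of Euclidean norms in $\Re^l$ and was conjectured to converge superlinearly. Rotating the coordinate axes leaves the objective unchanged but alters the weights of the algorithm. We ask whether it alters the order of convergence. We consider unique nondegenerate solutions with positive optimal value, and take the switching constant of the algorithm to be at most $l^{-1/2}$.

In the plane, for all but finitely many choices of axes, accuracy $\varepsilon$ is reached from every nearby start in $O(\sqrt{\log(1/\varepsilon)})$ iterations. Exceptional axes can give linear convergence with ratio $1/2$.

Suppose further that exactly one residual vanishes at the solution and that its multiplier is nonzero. Then the planar bound is attained for an open set of axes. For $l\ge3$ there is an open set of axes for which some starts, arbitrarily near the solution, give only linear convergence. If the multiplier has norm close to one, this happens on an open set of problems and starts. Thus the conjecture is generically true in the plane, in the root sense, and false in space. Making every other step a Weiszfeld step gives local two-step quadratic convergence in all dimensions and for all axes.

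**Key Words.** location problem, Euclidean distance, Weiszfeld method, Newton method, rate of convergence, logistic map

## 1. Euclidean Problems and Coordinatewise Weights.

Single facility and multifacility location problems are instances of

$$\min_{x\in\Re^n}\ \psi(x)\stackrel{\rm def}{=}\sum_{i=1}^m\|r_i\|,\qquad r_i=A_i^Tx-b_i\in\Re^l, \tag{1}$$

where $A=[A_1,\dots,A_m]$ has full row rank. The Weiszfeld algorithm [12, 8] solves one weighted least squares problem per iteration, and in general converges linearly [6].

Li [9] accelerated it by applying Newton's method to the equations $r_{ij}(g_{ij}-\lambda_{ij})=0$, $A\lambda=0$. Here $g_i=r_i/\|r_i\|$, $\lambda$ is a multiplier, and $j$ runs over the $l$ coordinates. The resulting N-Weiszfeld algorithm extends the quadratically convergent $l_1$ method of Coleman and Li [4]. It performed very well in experiments, and Li conjectured superlinear convergence. We know of no later local analysis.

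Li's equations are written coordinate by coordinate. For an orthogonal matrix $Q$, replacing every $r_i$ by $Qr_i$ changes neither $\psi$ nor the Weiszfeld iterates, but it does change the N-Weiszfeld iterates. We call this a *choice of axes*, and ask: *does the order of convergence depend on it?*

It does, and the way it does depends on $l$. At a unique nondegenerate solution (the assumptions are in §2), the worst-case number of iterations needed to reach accuracy $\varepsilon$ from a nearby start is as follows.

| dimension | almost all axes | attained for an open set of axes |
|---|---|---|
| $l=1$ | $O(\log\log(1/\varepsilon))$ | |
| $l=2$ | $O(\sqrt{\log(1/\varepsilon)})$ | yes (Theorem 6) |
| $l\ge3$ | $O(\log(1/\varepsilon))$ | yes (Theorem 9) |

The first row agrees with [4]. The last column holds for every such problem in which exactly one residual vanishes and has a nonzero multiplier.

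The reason is that a residual tending to zero also turns. Its direction asymptotically follows a map of the unit sphere, and a step is fast only when the direction is in or near a certain window, or has a very small coordinate. On the circle the window is always reached. On higher spheres there are periodic orbits that avoid it.

Several earlier works are related. Studying a rate through the dynamics of a normalized error goes back to Akaike [1]. Bruin, Fokkink, Gu and Roos [3] found the logistic family in an affine scaling method for linear programming, as the step length varies. Here the steps are unit steps, and the logistic parameter is set by the norm of the multiplier. Heinkenschloss, Ulbrich and Ulbrich [5] showed that affine scaling Newton methods can become linear when strict complementarity fails. Our Theorem 7 has the same double root mechanism, but Theorems 9 and 10 concern strictly complementary solutions and do not rely on it. Kojima, Shida and Shindoh [7] obtained superlinear convergence in semidefinite programming by forcing a tangential approach to the central path. The Weiszfeld step has a similar aligning role in §7. For other fast methods for (1), see [10, 2, 11, 13].

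We recall the algorithm in §2, study the map of directions in §3, and connect the two in §4. The plane is treated in §5 and higher dimensions in §6. A repair is given in §7, and §8 concludes.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Constants may depend on the problem and the axes unless we say otherwise. A superscript $+$ marks the next iterate.

## 2. The N-Weiszfeld Algorithm.

Let $H_i=(I-g_ig_i^T)/\|r_i\|$ and $R={\rm bdiag}(I/\|r_i\|)$. For a unit vector $z\in\Re^l$ and any $v\in\Re^l$, put

$$M(z,v)\stackrel{\rm def}{=}{\rm diag}\big(|1-v_j/z_j|\big)+I-zz^T .$$

The algorithm uses three measures of optimality:

$$\eta_0=\max_{i,j}\min\Big(\frac{|r_{ij}|}{\|r\|_\infty},|g_{ij}-\lambda_{ij}|\Big),\qquad \eta_{cs}=\max_{i,j}\min\Big(\frac{\|r_i\|}{\|r\|_\infty},|g_{ij}-\lambda_{ij}|\Big),$$

and $\eta_{df}=\max\{\|g_i-\lambda_i\|_\infty:\|\lambda_i\|>1\}$, an empty maximum being zero. Fig. 1 restates, block by block, the algorithm in Fig. 1 of the report version of [9].

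> Given $x^0$, set $\lambda^0=0$ and repeat:
>
> **Step 1** Let $\eta=\max(\eta_{cs},\eta_{df})$. Set $\theta=1$ if $\eta_0<\rho_0\eta$, and $\theta=\eta/(1+\eta)$ otherwise.
>
> **Step 2** Let $M_i=(1-\theta)M(g_i,\lambda_i)+\theta I$, $W_i=M_i/\|r_i\|$ and $W={\rm bdiag}(W_i)$. Solve $AWA^Td_x=-Ag$. Set $d=A^Td_x$ and $\lambda^+=g+Wd$.
>
> **Step 3** Set $\alpha=1$ if $\psi(x+d_x)<\psi(x)$, and $\alpha=-g^Td/d^TRd$ otherwise. Set $x^+=x+\alpha d_x$.

FIG. 1. *The N-Weiszfeld algorithm.*

Always $A\lambda^+=0$. We call a step with $\theta<1$ a *Newton step*, and a step with $\theta=1$ a *Weiszfeld step*. In a Weiszfeld step, $W=R$, $\alpha=1$ and $\lambda_i^+=r_i^+/\|r_i\|$.

We assume $0<\rho_0\le l^{-1/2}$; Li takes $\rho_0=10^{-3}$. As in [9], we consider runs along which no residual coordinate is exactly zero. The runs that we construct have this property for $k\ge1$. At $k=0$ we use the continuous extension $M(z,0)=2I-zz^T$.

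Let $x^*$ be a solution and $Z=\{i:r_i^*=0\}$. Let $A_Z$ collect the $A_i$ with $i\in Z$. A multiplier $\lambda^*$ satisfies $A\lambda^*=0$ and $\lambda_i^*=g_i^*$ for $i\notin Z$. We use the following assumptions.

**(A1)** The solution is unique and $\psi(x^*)>0$. It is nondegenerate in the sense of [9]: $A_Z$ has independent columns, and $\|\lambda_i^*\|<1$ for $i\in Z$.

**(A2)** For $i\notin Z$, no coordinate of $r_i^*$ is zero.

**(A3)** $Z=\{1\}$ and $\lambda_1^*\ne0$.

Assumptions (A1) and (A3) do not depend on the axes, and (A3) is needed only for lower bounds. Assumption (A2) holds for an open set of axes of full measure. For $l=2$ it excludes finitely many choices. Reflecting or permuting the axes does not change the iterates.

## 3. A Limiting Map for the Residual Direction.

Fix $v\in\Re^l$ with $\|v\|<1$; it will be the optimal multiplier of a vanishing residual. For a unit vector $z$ with nonzero coordinates, define

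$$T(z)\stackrel{\rm def}{=}z+M(z,v)^{-1}(v-z),\qquad F(z)\stackrel{\rm def}{=}T(z)/\|T(z)\|\quad\text{if }T(z)\ne0.$$

Write

$$t_j=v_j/z_j,\qquad a_j=|1-t_j|,\qquad \beta_j=a_j/(1+a_j),\qquad \langle f\rangle=\sum_jz_j^2f_j .$$

Call coordinate $j$ *short* if $t_j>1$, and let $S$ be the set of short coordinates. The window mentioned in §1 is $\{z:S=\emptyset\}$. Finally, let $\gamma(r)=\|r\|-v^Tr$ and $c_v=(1-\|v\|)/2$.

**LEMMA 1.** *(a) $M(z,v)\succeq c_vI$.*

*(b) $T_j=u_jz_j$, where $0\le u_j\le2$ and*

$$u_j=\frac{s+2\max(t_j-1,0)}{1+a_j},\qquad s=\langle u\rangle=\frac{2\langle\beta1_S\rangle}{\langle\beta\rangle}. \tag{2}$$

*In particular, $T=0$ exactly when $S=\emptyset$.*

*(c) $\|T\|\le C\max_{j\in S}\min(|z_j|,|v_j-z_j|)$.*

*(d) $\gamma(T(z))\le(1-c_v^3/2)\,\gamma(z)$.*

*Proof.* For every $j$ we have $\beta_j1_{j\notin S}\ge(1-|t_j|)/2$. Also $\langle|t|\rangle\le\|v\|$. Hence

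$$\langle\beta1_{S^c}\rangle\ge c_v. \tag{3}$$

Let $D={\rm diag}(1+a_j)$, so that $M=D-zz^T$. By the Cauchy–Schwarz inequality, $(z^Th)^2\le(1-\langle\beta\rangle)h^TDh$. This proves (a).

Dividing the $j$th row of $M(T-z)=v-z$ by $z_j$ gives the formula for $u_j$, with $s=\langle u\rangle$. Put $\zeta_j=u_j-s$. Then

$$\zeta_j=-s\beta_j\quad(j\notin S),\qquad \zeta_j=(2-s)\beta_j\quad(j\in S). \tag{4}$$

The condition $\langle\zeta\rangle=0$ gives the formula for $s$. Thus $0\le s<2$, and (b) follows. By (2) and (3), $\|T\|\le C\max_{j\in S}|z_j|\beta_j$, which implies (c).

For (d) we may assume $s>0$. Since $\|T\|^2=s^2+\langle\zeta^2\rangle$, we have $\|T\|\le s+\langle\zeta^2\rangle/(2s)$. Using $\langle\zeta\rangle=0$,

$$\gamma(T)-\gamma(z)\le\Big\langle\frac{\zeta^2}{2s}+(1-t)(u-1)+\Big(1-\frac1s\Big)\zeta\Big\rangle .$$

We bound the expression in brackets coordinate by coordinate, using (4). For $j\notin S$ it equals

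$$\tfrac12s\beta^2+\beta-a\le\beta^2+\beta-a=-a\beta^2\le-\beta^3 .$$

For $j\in S$, put $w=1-\beta\in(0,1)$ and $\Gamma=(2-s)^2/(2s)$. The expression then equals

$$\beta\big[\tfrac32(2-s)-\Gamma w-1/w\big].$$

If $\Gamma\ge1$, then $s<8/9$, and $\Gamma w+1/w\ge2\sqrt\Gamma\ge\frac32(2-s)$. If $\Gamma<1$, then

$$\Gamma w+1/w\ge\Gamma+1=\tfrac32(2-s)+2(1-s)^2/s .$$

So the short coordinates contribute nothing positive. By (3) and Jensen's inequality, $\gamma(T)\le\gamma(z)-c_v^3$. Since $\gamma(z)\le2$, (d) follows. ■

## 4. Local Convergence Properties.

Let $h=x-x^*$, and put

$$e=\|h\|,\qquad E=e+\|\lambda-\lambda^*\|,\qquad \sigma=\sum_{i\in Z}\|r_i\|,\qquad \Delta=\psi(x)-\psi(x^*).$$

Let $B=\sum_{i\notin Z}A_iH_i^*A_i^T$. Under (A1), $B$ is positive definite on the null space of $A_Z^T$. Otherwise $\psi$ would be affine, hence constant, on a segment through $x^*$.

Let $\gamma_i(r_i)=\|r_i\|-\lambda_i^{*T}r_i$. Since $A\lambda^*=0$, we have $\Delta=\sum_i\gamma_i(r_i)$. Near $x^*$ this gives

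$$\Delta\asymp\sigma+h^TBh\asymp\sigma+e^2. \tag{5}$$

For $i\in Z$, let $T_i$ be the map of §3 with $v=\lambda_i^*$.

**LEMMA 2.** *Assume (A1) and (A2). Suppose that $E$ is small, or that $e$ is small and $\lambda=0$.*

*(a) The unit step is taken, $\Delta^+\le\Delta$, and $E^+=O(e)$.*

*(b) If $E$ is small and the step is a Newton step, then, with a constant $q<1$,*

$$r_i^+=\|r_i\|\big(T_i(g_i)+O(E)\big)\quad(i\in Z),\qquad E^+=O(\sigma^++Ee),\qquad \Delta^+\le q\Delta. \tag{6}$$

*(c) The first step, and every step following a Weiszfeld step, is a Newton step. So is any step at which $E$ is small and, for each $i\in Z$, a coordinate $g_{ij}$ of largest modulus satisfies $|g_{ij}-\lambda_{ij}|\ge\sigma/\|r\|_\infty$.*

*(d) After a Weiszfeld step, $T_i(g_i)=O(E)$ for $i\in Z$.*

*Proof.* Until acceptance is shown, $+$ refers to the unit step. For $i\in Z$, Lemma 1(a) gives $M_i\succeq cI$. For $i\notin Z$, the matrix $W_i$ is bounded by (A2), and $W_i\succeq H_i$.

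Put $B_W=\sum_{i\notin Z}A_iW_iA_i^T$. The equations of Step 2 give

$$B_Wd_x+A_Z(\lambda_Z^+-\lambda_Z^*)=O(e),\qquad A_Z^Td_x=O(e)\big(1+\|\lambda_Z^+-\lambda_Z^*\|\big).$$

The saddle point matrix on the left has a bounded inverse. Hence $d_x=O(e)$ and $E^+=O(e)$.

If $\lambda=0$ or $\theta=1$, then $W\succeq R$. The usual Weiszfeld majorization then gives

$$\psi(x+d_x)\le\psi(x)+g^Td+\tfrac12d^TRd\le\psi(x)-\tfrac12d^TWd .$$

This proves (a) in these cases. The remaining case follows from (b).

For (b), note that $\theta=O(E)$. By (A2), $W_i=H_i^*+O(E)$ for $i\notin Z$. Thus $\lambda_i^+=\lambda_i^*+H_i^*A_i^Th^++O(Ee)$ for these $i$, and

$$Bh^++A_Z(\lambda_Z^+-\lambda_Z^*)=O(Ee),\qquad A_Z^Th^+=r_Z^+ .$$

This proves the bound on $E^+$.

Now fix $i\in Z$, and write $z=g_i$, $v=\lambda_i^*$ and $T=T_i(z)$. Since $|T_j-z_j|\le|z_j|$, the $j$th entry of $(M(z,\lambda_i)-M(z,v))(T-z)$ has modulus at most $|\lambda_{ij}-v_j|$. Hence $M_i(T-z)=v-z+O(E)$. Step 2 gives $M_id_i/\|r_i\|=\lambda_i^+-z=v-z+O(E)$. Subtracting proves the first relation in (6), uniformly in $z$.

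By Lemma 1(d), there is $q_0<1$ with $\gamma_i(r_i^+)\le(q_0+O(E))\gamma_i(r_i)$ for $i\in Z$. The other blocks contribute $O((e^+)^2)=O(\sigma^2+E^2e^2)$ to $\Delta^+$, and this is $O(E)\Delta$ by (5). So $\Delta^+\le q\Delta$.

For (c), first note that $\eta=\eta_{cs}$. Indeed, $\|\lambda_i\|>1$ can occur only when $E$ is small and $i\notin Z$, and then $g_i-\lambda_i$ is small. At the first step, and after a Weiszfeld step, $\lambda_i=\|\lambda_i\|g_i$ for all $i$. In this situation, and also under the second hypothesis of (c), each block contributes to $\eta_0$ at least $l^{-1/2}$ times its contribution to $\eta_{cs}$. To see this, use a largest coordinate of $g_i$, except under the second hypothesis with $i\notin Z$, where the two contributions are equal by (A2). Thus $\eta_0\ge\rho_0\eta$.

For (d), we have $\lambda_i=\|\lambda_i\|g_i$ with $\|\lambda_i\|<1$. A short coordinate $g_{ij}$ therefore lies between $\lambda_{ij}$ and $\lambda^*_{ij}$. Apply Lemma 1(c). ■

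**THEOREM 3.** *Assume (A1) and (A2). There is a neighborhood $V$ of $x^*$ such that every run with $x^0\in V$ takes unit steps and satisfies $E_k\le Cq^{k/4}\sqrt{e_0}$ for $k\ge1$.*

*Proof.* By (5) and Lemma 2(a), $E_{k+1}\le C\sqrt{\Delta_k}\le C\sqrt{e_0}$. So Lemma 2 applies at every step. At least every second step is a Newton step, and after the first step each of these multiplies $\Delta$ by at most $q$. ■

*Remark 1.* Under (A1) and (A2), the upper bounds of Theorems 3 and 6 apply, after finitely many steps, to any run converging to $x^*$. It suffices to show that $\liminf E_k=0$. If $\liminf\theta^k=0$, this follows from $\eta_{cs}\to0$ along a subsequence and $A\lambda^k=0$. Otherwise $W\succeq\theta R$ keeps $\alpha^k$ away from zero, so $d^k\to0$. Step 1 ensures $(1-\theta)|g_{ij}-\lambda_{ij}|\le2$, so $W_i$ is bounded for $i\notin Z$. Hence $\lambda^k\to\lambda^*$.

Our lower bounds use the prescribed start $\lambda^0=0$. We therefore need to know which directions the first step can produce. Under (A3), write $v=\lambda_1^*$ and $z^k=g_1^k$. Let $\mathcal C$ be the cap of unit vectors whose angle with $v$ is at most $\arctan(1/5)$.

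**LEMMA 4.** *Assume (A1)–(A3). For small $\delta>0$ there is a continuous map $z\mapsto x^0(z)$ on $\mathcal C$ such that $e_0\asymp\sigma_1\asymp\delta$ and $z^1=z+O(\delta)$.*

*Proof.* For a unit vector $z'$, take $x^0=x^*+\delta A_1(A_1^TA_1)^{-1}z'$, so that $r_1^0=\delta z'$. Since $\eta^0\le1$, we have $1-\theta^0=\kappa+O(\delta)$, where $\kappa\in[1/2,1)$ does not depend on $z'$.

Here $M_1=I+(1-\theta^0)(I-z'z'^T)$ and $M_1z'=z'$. Therefore

$$r_1^1=\delta M_1^{-1}\lambda_1^1=\frac{\delta}{1+\kappa}\big(v+\kappa(v^Tz')z'\big)+O(\delta^2).$$

Suppose $z'$ makes the angle $\varphi$ with $v$. The leading term lies in the plane of $v$ and $z'$, and its angle with $v$ has tangent $\kappa\sin2\varphi/(2+\kappa+\kappa\cos2\varphi)$. On $[0,\pi/4]$ this increases strictly from $0$ to $\kappa/(2+\kappa)\ge1/5$. Invert this correspondence. ■

We will use one consequence repeatedly. Let $\mathcal K$ be a fixed compact set of unit vectors on which $T\ne0$ and $z_j\notin\{0,v_j\}$ for all $j$. Let $e_0=O(\delta)$ with $\delta$ small. By Lemma 2 and Theorem 3, whenever $k\ge1$ and $z^k\in\mathcal K$, the step is a Newton step and

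$$z^{k+1}=F(z^k)+O(\sqrt\delta),\qquad \sigma_{k+1}=\sigma_k\big(\|T(z^k)\|+O(\sqrt\delta)\big). \tag{7}$$

These steps, and the first step, depend continuously on $x^0$, because $\alpha=1$ and $\theta=\eta_{cs}/(1+\eta_{cs})$.

## 5. Convergence in the Plane.

For $l=2$ at most one coordinate is short, since $\|v\|<1$. If $j$ is the only short coordinate of $z$, put $\tau(z)=|z_j|/\sqrt{1-z_j^2}$. This quantity is bounded above, because $|z_j|<\|v\|$.

**LEMMA 5.** *Suppose that $z$ and $F(z)$ both have a short coordinate. If $l=2$, then $\tau(F(z))\ge(1+c)\tau(z)$. If $v$ has only one nonzero coordinate, then $\tau(F(z))\ge\tau(z)+2$, for any $l$.*

*Proof.* Let $l=2$ and $v\ge0$, and let coordinate 1 be short for $z$. Put $w=z_1^2$ and $t=v_2/z_2$. Then $|t|\le\bar t:=v_2/\sqrt{1-v_1^2}<1$. The vector $MT$ equals $[2(v_1-z_1);0]$, so $T$ is a positive multiple of

$$[\,1-t+w\,;\ z_1z_2\,]. \tag{8}$$

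If coordinate 1 is short for $F(z)$, then $\tau(F(z))/\tau(z)=1+(1-t)/w\ge2-\bar t$.

If coordinate 2 is short for $F(z)$, then $v_2>0$, $z_2>0$ and $t\ge v_2$. The squared norm of (8) is $(1-t)^2+w(3-2t)$. So shortness says that $w<t^2[(1-t)^2+w(3-2t)]$. Since $1-3t^2+2t^3=(1-t)^2(1+2t)$, this is the same as

$$w<\frac{t^2}{1+2t}.$$

Consequently $t-2w>t/3$, and

$$\frac{\tau(F(z))}{\tau(z)}=\frac{1-w}{1-t+w}=1+\frac{t-2w}{1-t+w}\ge1+\frac{v_2}3 .$$

Now let $v_1$ be the only nonzero coordinate of $v$, with $l$ arbitrary. Then $M$ preserves the plane spanned by $z$ and the first axis, and (8) holds in that plane with $t=0$. Hence $\tau(F(z))=\tau(z)+1/\sqrt{w(1-w)}\ge\tau(z)+2$. ■

**THEOREM 6.** *Assume (A1) and (A2), and let $V$ be a sufficiently small neighborhood of $x^*$.*

*(a) If $l=2$, every run started in $V$ satisfies $e_k\le C\exp(-ck^2)$.*

*(b) Let $l=2$ and assume (A3). Suppose the angle between $\lambda_1^*$ and some axis lies in $(0,\arctan(1/5))$. Then for each large $k$ some start in $V$ gives $e_k\ge\exp(-Ck^2)$.*

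*(c) Let $l$ be arbitrary. If each $\lambda_i^*$, $i\in Z$, has at most one nonzero coordinate, then every run started in $V$ reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations.*

*Proof.* (a) Suppose $k\ge1$ and $E_k\le\exp(-L)$ with $L$ large. Put $N=\lceil\sqrt L\,\rceil$. In one step, $E$ and each $\|r_i\|$, $i\in Z$, grow by at most a constant factor. Hence $E_p\le\delta:=\exp(-3L/4)$ for $k\le p\le k+N+2$. We claim that

$$\|r_i^{k+N}\|\le\exp(-cL)\,\|r_i^k\|,\qquad i\in Z. \tag{9}$$

Fix $i\in Z$ and write $z^p=g_i^p$. Suppose some Newton step $p\in[k,k+N)$ has $\|T_i(z^p)\|\le\delta^{1/4}$. Then (9) follows from (6), since the other steps lose only a factor $C^N$. By Lemma 2(c) and (d), this case occurs if any of the steps $k,\dots,k+N-2$ is a Weiszfeld step.

Otherwise all these steps are Newton steps with $\|T_i(z^p)\|>\delta^{1/4}$. Then $z^{p+1}=F(z^p)+O(\delta^{3/4})$. By Lemma 1(c), each of these $z^p$ has a short coordinate $z_j^p$, at distance at least $c\delta^{1/4}$ from both $0$ and $\lambda_{ij}^*$.

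So, for $k\le p\le k+N-3$, the vectors $F(z^p)$ and $z^{p+1}$ have the same short coordinate. Their values of $\tau$ agree up to a factor $1+O(\delta^{1/2})$. Lemma 5 shows that $\tau(z^p)$ grows geometrically. As it is bounded, $\tau(z^p)\le C(1+c)^{-(k+N-p)}$.

By (6) and Lemma 1(c), step $p$ multiplies $\|r_i\|$ by at most $C\tau(z^p)$. The product of these factors is at most $C^N\exp(-cN^2)$. This proves (9).

One of the steps $k+N$ and $k+N+1$ is a Newton step. So (6) and (9) give

$$E_{k+N+2}\le C\big(\exp(-(1+c)L)+\delta^2\big)\le\exp(-(1+c')L).$$

Thus $L$ is multiplied by $1+c'$ in $O(\sqrt L)$ steps. Summing a geometric series, any level $L$ is reached in $O(\sqrt L)$ steps. All later iterates have $e\le C\exp(-L/2)$, by (5) and monotonicity of $\Delta$. This proves (a).

(c) Repeat this argument with $N$ a large constant. In the second case $\tau$ now grows by at least one per step, so that case is impossible. Thus $L$ is multiplied by $1+c'$ in a bounded number of steps.

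(b) We may assume that $v>0$ and that $[0;1]$ is interior to $\mathcal C$. Let $z>0$ have a small coordinate $z_j=\omega$, and let $j'$ be the other index. By (2) and (8),

$$T_j=2\omega\,(1+O(\omega)),\qquad T_{j'}=\frac{2\omega^2}{1-v_{j'}}\,(1+O(\omega)).$$

Hence there are $\omega_0>0$ and $C_0>1$ with the following property. If $\omega\le\omega_0$ and $E\le\omega^3$, then the step is a Newton step by Lemma 2(c), the new direction is positive with smaller coordinate in $[\omega,C_0\omega]$, and $\sigma^+\ge\omega\sigma$.

Given a large $k$, put $\omega_1=\omega_0C_0^{-k}$. Apply Lemma 4 to the positive unit vector with first coordinate $\omega_1$, taking $\delta=\omega_1^7$. By Theorem 3, $E_p\le C\omega_1^{7/2}$ for all $p\ge1$. So the property applies at steps $1,\dots,k-1$. We obtain

$$e_k\ge c\sigma_k\ge c\,\omega_1^7(\omega_1/2)^k\ge\exp(-Ck^2).\qquad■$$

The start in (b) depends on $k$. Thus (b) shows that no better bound holds uniformly on a neighborhood of the solution.

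Assumption (A2) cannot be dropped, as Example II of [9, §8.1] shows. There $A_i=I$, $b_1=[-1;0]$, $b_2=[0;1]$, $b_3=[1;0]$, and $x^*=[0;1/\sqrt3]$. The function $\psi$ is smooth near $x^*$, with positive definite Hessian. But the coordinate $r_{21}=x_1$ vanishes at $x^*$.

**THEOREM 7.** *In this example let $\rho_0=10^{-3}$, and fix $c_0>0$. Every start sufficiently near $x^*$ with $|x_1^0|\ge c_0e_0>0$ gives $x^k\to x^*$ and $e_{k+1}/e_k\to1/2$. After any rotation for which (A2) holds, all nearby starts give $E_{k+1}=O(E_k^2)$ for $k\ge1$.*

*Proof.* The last statement is Lemma 2 with $Z=\emptyset$.

In the original axes, $\|r^*\|_\infty=1$ and $B={\rm diag}(B_1,B_2)$. We have

$$B_1=\frac{\sqrt3}4+\frac1{\|r_2^*\|}<3,\qquad \bar R:=\sum_i\frac1{\|r_i^*\|}=\sqrt3+\frac1{\|r_2^*\|}>B_1 .$$

Put $w=|g_{21}-\lambda_{21}|/|x_1|$. At each unit step, $\lambda_i^+-g_i^+=(W_i-H_i)d_x+O(\|d_x\|^2)$.

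Lemma 2 does not need (A2) for the first step. That step is a unit step with $\theta\le1/2$ and $\sum_iW_i=\bar RI+(1-\theta)B+O(e_0)$. It gives

$$x_1^1=\frac{\bar R-\theta B_1}{\bar R+(1-\theta)B_1}\,x_1^0+O(e_0^2),\qquad w^1=\frac{(1-\theta)B_1}{\|r_2^*\|(\bar R-\theta B_1)}+O(e_0).$$

So at $k=1$ we have $|x_1|\ge cE$ and $1/2\le w\le3$.

Under these two conditions $\eta_0\ge\eta/4$. Hence $\theta=O(E)$ and $\sum_iW_i={\rm diag}(B_1+w,B_2)+O(E)$. It follows that

$$x_1^+=\frac{w}{B_1+w}\,x_1+O(E^2),\qquad h_2^+=O(E^2),\qquad |g_{21}^+-\lambda_{21}^+|=B_1|x_1^+|+O(E^2).$$

All other entries of $g^+-\lambda^+$ are $O(E^2)$. The unit step is accepted, since $\Delta=h^TBh/2+O(e^3)$. Moreover $E^+\asymp|x_1^+|$ and $w^+=B_1+O(E)$. So the two conditions persist, $x_1\to0$, and the ratio tends to $B_1/(2B_1)=1/2$. ■

The least squares starting point used in [9] lies on the line $x_1=0$, so the experiment there does not meet this behavior.

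## 6. Linear Convergence in Three and More Dimensions.

We exhibit two obstructions to superlinear convergence. The first exists for every norm of the multiplier. The second needs a norm near one, but it attracts.

For $0<\nu<1$ and $y\in(0,1)^2$, let $\omega_j=y_j(1-y_j)$ and

$$\Phi(y)\stackrel{\rm def}{=}\frac1{1-\nu}\,\frac{y^T\omega}{\|\omega\|^2}\,\omega .$$

Let $P$ exchange the two coordinates. It commutes with $\Phi$.

**LEMMA 8.** *The map $P\Phi$ has a fixed point $y^*\in(0,1)^2$ at which both eigenvalues of its Jacobian $\Lambda$ have modulus greater than one.*

*Proof.* Put $K=1+2/(1-\nu)>3$. Let $y_1,y_2\in(0,1)$ be the 2-cycle of the logistic map $y\mapsto Ky(1-y)$. Then

$$y_1+y_2=\frac{K+1}K,\qquad \Pi:=y_1y_2=\frac{K+1}{K^2},\qquad y_1^2+y_2^2=(K-1)\Pi .$$

At this point $\omega=Py/K$ and $y^T\omega/\|\omega\|^2=2K/(K-1)$. Hence $\Phi(y)=Py$.

Put $m_j=K(1-2y_j)$. Differentiation gives

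$$\Lambda=\begin{bmatrix}0&m_2\\ m_1&0\end{bmatrix}+y\,[k_1,k_2],\qquad k_1=\frac{y_2+m_1y_1}{2\Pi}-\frac{2m_1y_2}{(K-1)\Pi},$$

and $k_2$ is obtained by exchanging indices. We have $m_1+m_2=-2$ and $m_1y_1^2+m_2y_2^2=(4+K-K^2)\Pi$. Therefore

$$\det\Lambda=\frac{K^2-K-4}2>1,\qquad {\rm tr}\,\Lambda=1-\det\Lambda+\frac4{K-1}.$$

The characteristic polynomial equals $2\det\Lambda-4/(K-1)>0$ at $1$, and $2+4/(K-1)>0$ at $-1$. Together with $\det\Lambda>1$, this puts both roots outside the closed unit disc. ■

**THEOREM 9.** *For each $\nu\in(0,1)$ there is $\mu_0>0$, depending only on $\nu$, with the following property. Let $l\ge3$ and assume (A1)–(A3). Suppose that $v=\lambda_1^*$ has norm $\nu$ and no zero coordinate, and that two of its coordinates satisfy*

$$|v_1|<\mu_0,\qquad 1-\mu_0<|v_2/v_1|\le1. \tag{10}$$

*Then every neighborhood of $x^*$ contains a start for which $\sigma_{k+1}\ge c\sigma_k>0$ for all $k\ge1$. This run needs $\Theta(\log(1/\varepsilon))$ iterations to reach accuracy $\varepsilon$.*

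*Proof.* Assume $v>0$. Put $\mu=v_1$, $J=\{3,\dots,l\}$ and $y_j=z_j/v_j$. Let $D\subset(0,1)^2$ be a closed disc of small radius $\varrho$ about $y^*$. Consider positive unit vectors $z$ with

$$[y_1;y_2]\in D\cup PD,\qquad \max_{j\in J}\log y_j-\min_{j\in J}\log y_j\le\sqrt\mu. \tag{11}$$

We first compute $F(F(z))$. In this computation the constants depend only on $\nu$.

Since $\|z\|=1$, we have $y_j=(1+O(\sqrt\mu))/\nu$ on $J$. So $S=\{1,2\}$. Put $f(y)=y^2/(2y-1)$ and $G=(\sum_Jv_j^2f(y_j)^2)^{1/2}$. By (2),

$$\langle\beta\rangle=\frac{1-\nu}{2-\nu}+O(\sqrt\mu),\qquad G=\frac1{2-\nu}+O(\sqrt\mu),\qquad s=\frac2{\langle\beta\rangle}\sum_{j=1}^2v_j^2y_j\omega_j\asymp\mu^2,$$

$$T_j=2v_j\omega_j(1+O(\mu^2))\quad(j=1,2),\qquad T_j=s\,v_jf(y_j)\quad(j\in J).$$

Thus $\|T\|\asymp\mu$. The part of $z'=F(z)$ indexed by $J$ has norm $\chi=sG/\|T\|\asymp\mu$.

At $z'$ we have $y_j'\asymp\mu$ on $J$, and $y_j'\asymp1/\mu$ for $j=1,2$. So the short set is now $J$. Applying (2) again gives $s'=4\chi^2(1+O(\mu))$, and

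$$u_j'=2+O(\mu)\quad(j\in J),\qquad u_j'=2\chi^2(1+O(\mu))\quad(j=1,2).$$

Hence $\|T(z')\|=2\chi(1+O(\mu))$. For $z''=F(z')$ we get

$$y_j''=\frac{f(y_j)}G(1+O(\mu))\quad(j\in J),\qquad y_j''=\frac{2sG\,\omega_j}{\|T(z)\|^2}(1+O(\mu))\quad(j=1,2).$$

By (10), the second formula says

$$[y_1'';y_2'']=\Phi([y_1;y_2])+O(\sqrt{\mu_0}). \tag{12}$$

At $y=1/\nu$ we have $yf'(y)/f(y)=(2-2\nu)/(2-\nu)<1$. So the first formula shows that, for small $\mu_0$, $z''$ satisfies the second condition in (11) with a fixed margin.

It remains to choose a start that keeps the first two coordinates in place. We use Perron's series together with Brouwer's theorem.

For $\bar y\in D$, let $z(\bar y)$ be the positive unit vector with $[y_1;y_2]=\bar y$ and all other $y_j$ equal. Then $z(\bar y)=v/\nu+O(\mu)$, so $z(\bar y)\in\mathcal C$. Start the algorithm at the point $x^0(z(\bar y))$ of Lemma 4. Let $Y_p(\bar y)$ be $P^p[y_1;y_2]$ evaluated at $z^{2p+1}$. Let $D_p$ be the set of $\bar y\in D$ for which $Y_0,\dots,Y_p\in D$.

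The vectors in (11) and their images under $F$ form a compact set to which (7) applies. Take $\delta$ small. By induction, $D_p$ is closed, $Y_{p+1}$ is continuous on it, and the second condition in (11) persists. Write

$$Y_0=\bar y+\phi_{-1}(\bar y),\qquad Y_{p+1}-y^*=\Lambda(Y_p-y^*)+\phi_p(\bar y)\quad\text{on }D_p .$$

By (7) and (12), $\phi_p=O(\varrho^2+\sqrt{\mu_0})+O(\sqrt\delta)$. Only the last constant depends on the problem.

By Lemma 8, $\Sigma=\sum_{p\ge0}\|\Lambda^{-p}\|$ is finite. Choose $\varrho$, then $\mu_0$, then $\delta$, so that $\|\phi_p\|\le\varrho/\Sigma$ for all $p\ge-1$. By Tietze's theorem, extend each $\phi_p$ continuously to $D$ with the same bound. Brouwer's theorem then gives $\bar y\in D$ with

$$\bar y=y^*-\phi_{-1}(\bar y)-\sum_{p\ge0}\Lambda^{-p-1}\phi_p(\bar y).$$

Put $w_p=-\sum_{j\ge0}\Lambda^{-j-1}\phi_{p+j}(\bar y)$. Then $\|w_p\|\le\varrho$, $w_0=Y_0-y^*$, and $w_{p+1}=\Lambda w_p+\phi_p(\bar y)$. By induction, $Y_p=y^*+w_p\in D$ for all $p$.

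So (7) applies at every $k\ge1$, with $\|T(z^k)\|\asymp\mu$. The iteration count follows from $e_k\ge c\sigma_k$ and Theorem 3. ■

*Remark 2.* For any problem with $l\ge3$ satisfying (A1) and (A3), the hypotheses of Theorem 9 hold on a nonempty open set of axes. For uniformly random axes and fixed $\nu$, they hold with probability tending to one as $l\to\infty$. Indeed, $v$ is then distributed as $\nu X/\|X\|$ with $X$ standard Gaussian. With probability tending to one, $\|X\|>2/\mu_0$ and two entries of $X$ lie in $[1,1+\mu_0]$.

The orbit behind Theorem 9 has two unstable directions. We next show that linear convergence also occurs robustly.

**THEOREM 10.** *There is an absolute constant $\xi_0>0$ with the following property. Assume (A1)–(A3). Suppose that $v=\lambda_1^*$ has no zero coordinate and that $\xi=1-\|v\|^2<\xi_0$. Suppose also that the coordinates split into classes $I_1,I_2,I_3$, each carrying a fraction $\pi_1,\pi_2,\pi_3\in(1/5,1/2)$ of $\|v\|^2$. Then there is an open set of starts, with $x^*$ in its closure, for which $\sigma_{k+1}/\sigma_k\asymp\xi$ for all $k\ge1$. The hypotheses persist under small perturbations of $(A,b)$.*

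*Proof.* Let $U(I_1,I_2,I_3)$ be the compact set of unit vectors such that

$$\begin{aligned}&\Big|1-t_j-\frac{\xi}{2\pi_1}\Big|\le\xi^{3/2}&&(j\in I_1),\\ &\xi^2/10\le1-t_j\le7\xi^2&&(j\in I_2),\\ &\xi^2/3\le t_j-1\le2\xi^2,\quad|t_j-t_{j'}|\le\xi^3&&(j,j'\in I_3).\end{aligned}$$

Until (7) is invoked, all constants are absolute. The condition $\|z\|=1$ reads

$$\sum_j\frac{v_j^2}{\|v\|^2}\,t_j^{-2}=1+\xi+O(\xi^2). \tag{13}$$

Choose constant interior values of $t$ on $I_2$ and $I_3$, and solve $\|z\|=1$ for a constant value on $I_1$. By (13) this value is $1-\xi/(2\pi_1)+O(\xi^2)$. So $U$ has an interior point. Also $U\subset\mathcal C$ for small $\xi$.

We claim that $F$ maps $U(I_1,I_2,I_3)$ into the interior of $U(I_3,I_1,I_2)$. Here $S=I_3$, and the $\beta_j$ on $I_3$ are $\asymp\xi^2$ and agree up to a factor $1+O(\xi)$. Moreover $\langle\beta\rangle=(\xi/2)(1+O(\sqrt\xi))$. Hence $s\asymp\xi$.

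Put $w_j=u_j/s-1$. By (2) and (4),

$$w_j=-\frac\xi{2\pi_1}+O(\xi^{3/2})\ \text{ on }I_1,\qquad w_j=O(\xi^2)\ \text{ on }I_2,\qquad w_j=\frac\xi{2\pi_3}+O(\xi^{3/2})\ \text{ on }I_3 .$$

The $w_j$ on $I_3$ differ from one another by $O(\xi^2)$. Since $\langle w\rangle=0$,

$$\kappa:=\frac{\|T\|}s=\sqrt{1+\langle w^2\rangle}=1+\Omega\xi^2+O(\xi^{5/2}),\qquad \Omega=\frac18\Big(\frac1{\pi_1}+\frac1{\pi_3}\Big)\in\Big(\frac12,\frac54\Big).$$

At $F(z)$ the new ratios are $t_j^+=\kappa t_j/(1+w_j)$. On $I_1\cup I_2$ this equals $\kappa(1-a_j^2)$. We check the three classes in turn.

- On $I_2$, $t_j^+=\kappa+O(\xi^4)$. So the conditions of the third line hold strictly.
- On $I_1$, $1-t_j^+=(1/(4\pi_1^2)-\Omega)\xi^2+O(\xi^{5/2})$. The coefficient lies in $(1/8,25/4)$, so the condition of the second line holds strictly.
- On $I_3$, the $t_j^+$ differ from one another by $O(\xi^2)$, while $t_j^+=1+O(\xi^2)$ on the other two classes. So (13) forces $t_j^+=1-\xi/(2\pi_3)+O(\xi^2)$, and the condition of the first line holds strictly.

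This proves the claim. It holds for all three cyclic orders of the classes.

By compactness and (7), a run with $e_0$ small and $z^1\in U$ visits the three sets cyclically forever. Along it, $\sigma_{k+1}/\sigma_k\asymp\|T\|\asymp\xi$. The starts near $x^*$ for which $z^1$ is interior to $U$ form an open set. By Lemma 4, it accumulates at $x^*$.

Finally, $(x^*,v)$ solves the smooth system $A_1^Tx=b_1$, $A_1v+\sum_{i>1}A_ig_i=0$. Its Jacobian is nonsingular. So the hypotheses persist, by the implicit function theorem. ■

Two facilities in $\Re^3$ are enough for an example. The function

$$\psi(x)=\|x\|+w\,\|x-[1;1;1]\|,\qquad \sqrt{1-\xi_0}<w<1,$$

has $x^*=0$ and $v=w[1;1;1]/\sqrt3$. It satisfies the hypotheses of Theorem 10, and so do all nearby problems.

## 7. Restoring Fast Convergence.

A Weiszfeld step makes each residual parallel to its multiplier estimate. This places the direction inside the window. It also makes the coordinatewise part of the next weight a multiple of the identity.

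**THEOREM 11.** *Assume only (A1). Modify Fig. 1 by setting $\theta^k=1$ for every even $k$. Then, for all $l$ and all axes, every run started near $x^*$ takes unit steps and satisfies $e_{k+2}\le Ce_k^2$ for even $k$.*

*Proof.* Let $k$ be even. For a Weiszfeld step, the proof of Lemma 2(a) uses neither (A2) nor the old multiplier. So $E_{k+1}=O(e_k)$.

At iteration $k+1$ we have $\lambda_i=\|\lambda_i\|g_i$, and therefore

$$M(g_i,\lambda_i)=\big|1-\|\lambda_i\|\big|\,I+I-g_ig_i^T .$$

For $i\notin Z$ the first term is $O(E)$. This is all that the proof of Lemma 2(b) takes from (A2). The first assertion of Lemma 2(c), and Lemma 2(d), need nothing more.

So step $k+1$ is a Newton step, and $T_i(g_i)=O(E_{k+1})$ for $i\in Z$. By (6), $\sigma_{k+2}=O(E_{k+1}^2)$ and $E_{k+2}=O(E_{k+1}^2)$. ■

Quadratically convergent methods for (1) are known under weaker assumptions [13]. The point of Theorem 11 is that no new ingredient is needed. The failures of §§5–6 disappear when half of the accelerated steps are replaced by the slow ones.

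## 8. Conclusion.

At unique nondegenerate solutions, the local speed of the N-Weiszfeld algorithm is governed by the position of the optimal residuals and multipliers relative to the axes. In the plane, with generic axes, the error is at most $C\exp(-ck^2)$, and this uniform bound cannot be improved in general. In three or more dimensions, convergence is only linear on an open set of problems and starting points.

The linear ratios in §6 are small, of order $\mu$ or $\xi$. They would be hard to tell from superlinear convergence in a short run, so there is no conflict with the experiments of [9]. We have not determined whether an open set of linearly convergent starts can exist for every value of $\|\lambda_1^*\|$. Nor have we determined the order of convergence from a typical start in the plane.
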